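\documentclass[12pt,a4paper,oneside]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\vth}{\vartheta}
\newcommand{\fth}{\boldsymbol{\theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ba}{\mathbf{a}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Truncation Dependence at the Boundary:\\
A Short Proof for the Gumbel-Barnett Copula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When lifetimes are collected from the deaths in a fixed period, the sample is
double-truncated, and the lifetime may depend on the date of birth. Toparkus
and Wei{\ss}bach describe this dependence by the Gumbel-Barnett copula, for
which independence lies on the boundary of the parameter space. Their main
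theorem says that, under independence, the maximum likelihood estimator is
asymptotically an equal mixture of a two-dimensional half-normal and a
one-dimensional normal distribution. We give a short and self-contained proof.
With the Hessian averaged along a segment, the first-order conditions can be
solved exactly, and the theorem becomes a case of the continuous mapping
theorem. No preliminary rate of convergence, approximating quadratic problem,
third derivative or conditional limit is needed. Identification is read off
from the density at the earliest birth dates. The same argument shows that the
Fisher information is positive definite, which so far had been an assumption.
\end{abstract}

\section{Introduction}

Double truncation arises when a unit enters the data only if it dies during
the study. For independent truncation, \citet{efron1999} give a nonparametric
and \citet{ww2022} a parametric analysis. Copulas for dependent truncation are
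used by \citet{emura2020} and by \citet{tw2023}, henceforth TW. In the design
of TW, units are born during a period of length $G$, and deaths are recorded
during the following period of length $s$. The lifetime $X$ is exponential,
the age $T$ at the start of the study is uniform, and a Gumbel-Barnett copula
with parameter $\vth\ge0$ links the two. The test of $\vth=0$ rests on their
Theorem~3, the limit distribution of the estimator on that boundary.

Two routes to such a result are in use. TW follow \citet{moran1971}: they
expand the score, in their case to second order, and study the estimator
conditionally on its lying on or off the boundary. The other route goes back
to \citet{chernoff1954} and is developed by \citet{self1987} and
\citet{andrews1999}. After consistency, it proves a $\sqrt n$-rate,
approximates the log-likelihood uniformly by a quadratic, and shows that the
two maximizers are close. The recent simplified treatment of
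\citet[Equation (6)]{lee2026} starts from these three steps.

Our proof needs neither the conditioning nor the three steps. The estimator
itself is an explicit continuous function of the score at the true parameter
and an averaged Hessian, see \eqref{exact}. The ingredients of this formula are
known. The averaged Hessian is a textbook device for interior parameters
\citep[Chapter 18]{ferguson1996}. The function is the one that solves the
quadratic problem in \citet{self1987} and \citet[Theorem 2.1]{lee2026}, and the
elimination of the first coordinate also occurs in TW. Deriving constrained
limits from optimality conditions is familiar from stochastic programming
\citep{king1993}. Our point is that the function can be applied at finite $n$,
so that there is no remainder to control.

The part that is specific to the model shrinks as well. One limit,
$t\uparrow G$, replaces the comparison of polynomial coefficients in TW. It
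also proves their Assumption (A5), the definiteness of the expected Hessian,
which they support numerically. We use no lemma of TW and no theorem on
constrained estimators.

Section~\ref{secpop} fixes the model and the estimator. Section~\ref{secid}
treats identification, and Section~\ref{sectest} proves the limit theorems,
numbered as in TW. One sign in the printed statement of their Theorem~3 has to
be corrected, in agreement with their own proof. The appendices are not needed
for the proof of that theorem.

\section{Population model, sampling, and likelihood}\label{secpop}

\subsection{Latent sample and data}

Fix $G,s>0$ and $\varepsilon,\varepsilon_{\vth}\in(0,1)$. The assumptions are
the first four of TW.
\begin{enumerate}[label=(A\arabic*)]
\item The parameter $\fth=(\theta,\vth)'$ lies in
$\Theta:=[\varepsilon,1/\varepsilon]\times[0,1-\varepsilon_{\vth}]$.
\item $X_i$ is exponential with rate $\theta$, and $T_i$ is uniform on $[0,G]$.
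\item The pairs $(X_i,T_i)'$, $i=1,\dots,n$, are i.i.d.\ with copula
\[
C^{\vth}(u,v)=u+v-1+(1-u)(1-v)e^{-\vth\log(1-u)\log(1-v)}.
\]
\item A pair is observed if and only if it lies in
$D:=\{(x,t)':0<t<G,\ t\le x\le t+s\}$.
\end{enumerate}
(We have removed the null set $t=G$ from $D$.) Put $z=z(t):=-\log(1-t/G)$.
Then $z(T_i)$ is standard exponential, and $(\theta X_i,z(T_i))'$ has the
survival function $e^{-u-v-\vth uv}$ of \citet{gumbel1960}. Taking the mixed
derivative and changing variables gives the density of $(X_i,T_i)'$,
\begin{equation}\label{dens}
f_{\fth}(x,t)=\frac{\theta}{G}\,e^{-\theta x(1+\vth z)}\,q_{\fth},
\qquad
q_{\fth}:=(1+\vth\theta x)(1+\vth z)-\vth\ \ge\ \varepsilon_{\vth}.
\end{equation}
The selection probability is $\alpha_{\fth}:=\int_Df_{\fth}>0$, and an observed
pair has the density $\tilde f_{\fth}:=f_{\fth}/\alpha_{\fth}$ on $D$. The
symbols $P$ and $\E$ refer to the true parameter
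$\fth_0=(\theta_0,\vth_0)'$.

\subsection{Likelihood}\label{seclike}

Let $m_{\fth}:=\log\tilde f_{\fth}$ on $D$ and $m_{\fth}:=0$ elsewhere. A dot
denotes differentiation in $\fth$, one-sided on the edges of $\Theta$. Define
\[
L_n(\fth):=\frac1n\sum_{i=1}^nm_{\fth}(X_i,T_i),\quad
\psi_{\fth}:=\dot m_{\fth},\quad
\Psi_n:=\dot L_n,\quad
\I:=\E[\psi_{\fth_0}\psi_{\fth_0}'].
\]
Up to a term free of $\fth$, $nL_n$ is the profile log-likelihood of TW.
Furthermore, $\psi_{\fth}$ is their profile score and $\I$ is their
$\I(\fth_0)$.

The maximum likelihood estimator $\hat\fth_n$ is any measurable maximizer of
$L_n$ on $\Theta$. Whenever it lies in
$\Theta^*:=(\varepsilon,1/\varepsilon)\times[0,1-\varepsilon_{\vth})$, it
satisfies the first-order conditions
\begin{equation}\label{foc}
\Psi_{n,1}(\hat\fth_n)=0,\qquad
\Psi_{n,2}(\hat\fth_n)\le0,\qquad
\hat\vth_n\,\Psi_{n,2}(\hat\fth_n)=0.
\end{equation}
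TW introduce their estimator as the zero of $\Psi_n$, or else a boundary
value. They identify it with the maximizer in their Section~4.2.1, and use it
through \eqref{foc} in the proof of their Theorem~3. To allow for any other
choice among several solutions, we call a sequence of estimators in $\Theta$ a
\emph{consistent root} if it converges to $\fth_0$ in probability and satisfies
\eqref{foc} with probability tending to one. The limit distributions will be
proved for the maximizer and for every consistent root. No further sequence of
solutions of \eqref{foc} can have them, because convergence in distribution of
$\sqrt n(\hat\fth_n-\fth_0)$ implies consistency.

\begin{lemma}\label{lemreg}
Under \textup{(A1)--(A4)}, $m_{\fth}$, $\psi_{\fth}$ and $\dot\psi_{\fth}$ are
continuous in $\fth\in\Theta$ and bounded in norm by one square-integrable
function free of $\fth$. Moreover, $\E\psi_{\fth_0}=\mathbf 0$ and
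$\E\dot\psi_{\fth_0}=-\I$.
\end{lemma}

\begin{proof}
On $D$ we have $0<x\le G+s$. The exponent in \eqref{dens} is negative,
$q_{\fth}\ge\varepsilon_{\vth}$, and both are polynomials in
$(\theta,\vth,x,z)$ of degree one in $z$. Hence $f_{\fth}$, $\log f_{\fth}$ and
their first two derivatives are bounded in norm on $\Theta\times D$ by a
multiple of $(1+z)^3$. This function is square-integrable under $P$ and
Lebesgue integrable over $D$, since $\int_0^Gz^k\,\mathrm dt=G\,k!$. By
dominated convergence, $\alpha_{\fth}$ is twice continuously differentiable,
and it is positive on the compact $\Theta$. So bounds of the same form hold
for $\tilde f_{\fth}$, $m_{\fth}$ and their first two derivatives. We may
therefore differentiate $\int_D\tilde f_{\fth}=1$ twice under the integral:
\[
\int_D\psi_{\fth}\tilde f_{\fth}=\mathbf 0,\qquad
\int_D(\dot\psi_{\fth}+\psi_{\fth}\psi_{\fth}')\tilde f_{\fth}=\mathbf 0.
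\]
Set $\fth=\fth_0$ and multiply by $\alpha_{\fth_0}$.
\end{proof}

\section{Identification}\label{secid}

For a fixed $x\in(G,G+s)$, the point $(x,t)'$ stays in $D$ as $t\uparrow G$.
So we can let $z\to\infty$ within the observable region, and there the copula
parameter dominates the density.

\begin{lemma}\label{lemid}
Under \textup{(A1)--(A4)}, the following holds for all $\fth,\fth_0\in\Theta$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\tilde f_{\fth}=\tilde f_{\fth_0}$ almost everywhere on $D$, then
$\fth=\fth_0$.
\item The matrix $\I$ is positive definite.
\end{enumerate}
\end{lemma}

\begin{proof}
By continuity, the identities below hold everywhere on $D$ once they hold
almost everywhere. Let $\vth_0=0$, the only case that Theorem~\ref{thmbound}
uses. The case $\vth_0>0$ is in Appendix~\ref{appid}.

(i) The density $\tilde f_{\fth_0}\propto e^{-\theta_0x}$ is positive and free
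of $z$. If $\vth>0$, then $\tilde f_{\fth}\to0$ as $z\to\infty$. Hence
$\vth=0$. Now $e^{(\theta_0-\theta)x}$ is constant, so $\theta=\theta_0$.

(ii) If $\mathbf v'\I\mathbf v=0$, then $\mathbf v'\psi_{\fth_0}=0$ on $D$. By
\eqref{dens}, it follows that
\[
\mathbf v'\dot f_{\fth_0}/f_{\fth_0}
=(1-\theta_0x)\,[\,v_1/\theta_0+v_2(z-1)\,]
\]
is constant on $D$. Letting $z\to\infty$ at some $x\ne1/\theta_0$ gives
$v_2=0$. Varying $x$ then gives $v_1=0$.
\end{proof}

By Lemmas~\ref{lemreg} and \ref{lemid}, $\E\dot\psi_{\fth_0}$ is negative
definite. Thus Assumption (A5) of TW always holds.

\section{Wald-type test for independence}\label{sectest}

\subsection{Theory}

Besides the central limit theorem, Slutsky's lemma and the continuous mapping
theorem, we use the uniform law of large numbers (ULLN) in the form of
\citet[Lemma 2.4]{newey1994}: \emph{Let $Z_i$ be i.i.d.\ and $\Theta$ compact.
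Let $g_{\fth}(Z_1)$ be measurable, continuous in $\fth$, and bounded in norm by
an integrable variable free of $\fth$. Then $\E g_{\fth}(Z_1)$ is continuous in
$\fth$, and}
\[
\sup_{\fth\in\Theta}\Big\|\frac1n\sum_{i=1}^ng_{\fth}(Z_i)-\E g_{\fth}(Z_1)\Big\|
\stackrel{p}{\to}0.
\]
By Lemma~\ref{lemreg} it applies to $m_{\fth}$ and to $\dot\psi_{\fth}$.
Consistency now follows by the classical argument that goes back to
\citet{wald1949}.

\begin{theorem}\label{thmcons}
Under \textup{(A1)--(A4)} and for $\fth_0\in\Theta$, the maximum likelihood
estimator satisfies $\hat\fth_n\stackrel{p}{\to}\fth_0$. For
$\fth_0\in\Theta^*$ it is a consistent root.
\end{theorem}

\begin{proof}
Put $L(\fth):=\E m_{\fth}$. The continuous function
\[
L(\fth_0)-L(\fth)=\alpha_{\fth_0}\int_D\tilde f_{\fth_0}
\log(\tilde f_{\fth_0}/\tilde f_{\fth})
\]
is positive for $\fth\ne\fth_0$, by Jensen's inequality and
Lemma~\ref{lemid}(i). By compactness it is bounded away from zero outside any
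neighbourhood of $\fth_0$. On the other hand,
$L_n(\hat\fth_n)\ge L_n(\fth_0)$ gives
$L(\fth_0)-L(\hat\fth_n)\le2\sup_{\Theta}|L_n-L|\stackrel{p}{\to}0$. The last
claim holds because $\Theta^*$ is open in $\Theta$.
\end{proof}

Now let $\hat\fth_n$ be any consistent root, and put
\begin{gather*}
\ba_n:=\sqrt n(\hat\fth_n-\fth_0),\qquad \bY_n:=\sqrt n\,\Psi_n(\fth_0),\\
J_n:=-\int_0^1\dot\Psi_n\big(\fth_0+r(\hat\fth_n-\fth_0)\big)\,\mathrm dr.
\end{gather*}
The segment lies in the rectangle $\Theta$, and $J_n$ is symmetric. The
fundamental theorem of calculus gives the identity
\begin{equation}\label{lin}
\sqrt n\,\Psi_n(\hat\fth_n)=\bY_n-J_n\ba_n.
\end{equation}
By the ULLN, $\dot\Psi_n$ converges uniformly in probability to a continuous
function whose value at $\fth_0$ is $-\I$. As the segment shrinks to $\fth_0$,
we have $J_n\stackrel{p}{\to}\I$. Lemma~\ref{lemreg}, the central limit theorem
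and Slutsky's lemma yield
\begin{equation}\label{joint}
(\bY_n,J_n)\stackrel{d}{\to}(\bY,\I),\qquad
\bY=(Y_1,Y_2)'\sim N_2(\mathbf 0,\I).
\end{equation}
By Lemma~\ref{lemid}(ii), the event $E_n$ that \eqref{foc} holds and $J_n$ is
positive definite has probability tending to one.

\begin{theorem}\label{thmint}
Assume \textup{(A1)--(A4)} and
$\fth_0\in(\varepsilon,1/\varepsilon)\times(0,1-\varepsilon_{\vth})$. For the
maximum likelihood estimator, and for every other consistent root,
$\sqrt n(\hat\fth_n-\fth_0)\stackrel{d}{\to}N_2(\mathbf 0,\I^{-1})$.
\end{theorem}

\begin{proof}
With probability tending to one, $E_n$ occurs and $\hat\vth_n>0$. Then the left
side of \eqref{lin} vanishes, so $\ba_n=J_n^{-1}\bY_n$. Apply \eqref{joint}.
\end{proof}

The main theorem concerns the hypothesis $H_0:\vth_0=0$.

\begin{theorem}\label{thmbound}
Assume \textup{(A1)--(A4)} and
$\fth_0\in(\varepsilon,1/\varepsilon)\times\{0\}$. For the maximum likelihood
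estimator, and for every other consistent root,
\[
\sqrt n(\hat\fth_n-\fth_0)\stackrel{d}{\to}\tfrac12F_1+\tfrac12F_2.
\]
Here $F_1$ is concentrated on $\mathbb R\times(0,\infty)$, where its density is
twice that of $N_2(\mathbf 0,\I^{-1})$. With $\sigma^{(2)}:=1/\I_{11}$ and
$\bY\sim N_2(\mathbf 0,\I)$, $F_2$ is the distribution of
$(\sigma^{(2)}Y_1,0)'$ given
\begin{equation}\label{cond}
Y_2-\I_{12}\sigma^{(2)}Y_1\le0.
\end{equation}
Moreover, the first coordinate of $F_2$ is $N(0,\sigma^{(2)})$, and
$P(\hat\vth_n=0)\to1/2$.
\end{theorem}

The statement in TW has a plus sign in \eqref{cond}, whereas their proof ends
with the minus sign. Appendix~\ref{appsign} shows that the two are not
interchangeable.

\begin{proof}
Work on $E_n$ and write $J=J_n$. By \eqref{foc}, the first coordinate of
\eqref{lin} is zero, so $a_{n,1}=(Y_{n,1}-J_{12}a_{n,2})/J_{11}$. Inserting
this in the second coordinate gives
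\[
\sqrt n\,\Psi_{n,2}(\hat\fth_n)=\frac{\det J}{J_{11}}\,(V_n-a_{n,2}),
\qquad
V_n:=\frac{J_{11}Y_{n,2}-J_{12}Y_{n,1}}{\det J}=(J^{-1}\bY_n)_2.
\]
Since $a_{n,2}=\sqrt n\,\hat\vth_n$, the rest of \eqref{foc} says that
$a_{n,2}\ge V_n$ and $a_{n,2}\ge0$, with equality in at least one of the two.
In other words, $a_{n,2}=V_n^+:=\max(V_n,0)$, and
\begin{equation}\label{exact}
\ba_n=\Big(\frac{Y_{n,1}-J_{12}V_n^+}{J_{11}},\ V_n^+\Big)'.
\end{equation}
Both $V_n$ and the right side of \eqref{exact} are continuous in $(\bY_n,J)$
for positive definite $J$. From \eqref{joint} and $P(E_n)\to1$ we get
$V_n\stackrel{d}{\to}V:=(\I^{-1}\bY)_2$ and
\[
\ba_n\stackrel{d}{\to}\ba:=\Big(\frac{Y_1-\I_{12}V^+}{\I_{11}},\ V^+\Big)'.
\]

It remains to read off the distribution of $\ba$. The variable $V$ is centred
normal with positive variance, so $\{V>0\}$ has probability $1/2$. On this
event $\ba$ equals $\I^{-1}\bY$, a $N_2(\mathbf 0,\I^{-1})$ vector with second
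coordinate $V$. This gives $F_1$. The complement $\{V\le0\}$ is the event
\eqref{cond}, and there $\ba=(\sigma^{(2)}Y_1,0)'$. This gives $F_2$. The left
side of \eqref{cond} is uncorrelated with $Y_1$, hence independent of it, so
the conditioning leaves $\sigma^{(2)}Y_1\sim N(0,\sigma^{(2)})$ unchanged.
Finally, $P(\hat\vth_n=0)=P(E_n,\,V_n\le0)+o(1)\to1/2$.
\end{proof}

\subsection{The test}

The matrix $H_n:=-n\dot\Psi_n(\hat\fth_n)$ is a sum over the observed units, so
it can be computed without knowing $n$. As for $J_n$, the ULLN gives
$H_n/n\stackrel{p}{\to}\I$. Because $\Var V=(\I^{-1})_{22}$, the statistic
$\hat\vth_n/\sqrt{(H_n^{-1})_{22}}$ converges in distribution, in the setting of
Theorem~\ref{thmbound}, to the positive part of a standard normal variable. For
$0<\gamma<1/2$, rejecting $H_0$ when it exceeds the standard normal
$(1-\gamma)$-quantile therefore has asymptotic level $\gamma$.

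\section{Discussion}

Compared with an interior parameter, the boundary costs one elimination and
one positive part. The copula enters only through Lemmas~\ref{lemreg} and
\ref{lemid}, so these are what must be checked for another two-parameter
model. Lemma~\ref{lemid} is qualitative. It does not exclude the nearly
singular information matrices that TW find numerically for small $\theta_0$.

We obtain consistency from the values of the likelihood, whereas TW argue that
the expected score has only one zero. The latter does not follow from a unique
and nondegenerate maximum, and we neither use nor claim it. If \eqref{foc} has
a single solution, then by Theorem~\ref{thmcons} that solution is the maximizer,
outside an event of vanishing probability. If it has several, their likelihoods
should be compared. A numerical observation, which is not a proof, suggests
that this can matter. For $G=1$ and $\fth=(0.53,0.28)'$, the values of
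$f_{\fth}(t,t)/\theta$ at $t=0,\,0.4,\,0.8,\,0.95,\,0.99$ all lie between
$0.70$ and $0.74$. For small $s$, this distant parameter thus comes close to
the almost flat density that belongs to independence and a small $\theta_0$.

\begin{thebibliography}{99}

\bibitem[Andrews(1999)]{andrews1999}
Andrews, D.W.K. (1999). Estimation when a parameter is on a boundary.
\emph{Econometrica} 67, 1341--1383.

\bibitem[Chernoff(1954)]{chernoff1954}
Chernoff, H. (1954). On the distribution of the likelihood ratio.
\emph{Annals of Mathematical Statistics} 25, 573--578.

\bibitem[Efron and Petrosian(1999)]{efron1999}
Efron, B. and V. Petrosian (1999). Nonparametric methods for doubly truncated
data. \emph{Journal of the American Statistical Association} 94, 824--834.

\bibitem[Emura and Pan(2020)]{emura2020}
Emura, T. and C.-H. Pan (2020). Parametric likelihood inference and
goodness-of-fit for dependently left-truncated data, a copula-based approach.
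\emph{Statistical Papers} 61, 479--501.

\bibitem[Ferguson(1996)]{ferguson1996}
Ferguson, T.S. (1996). \emph{A Course in Large Sample Theory}. London: Chapman
\& Hall.

\bibitem[Gumbel(1960)]{gumbel1960}
Gumbel, E.J. (1960). Bivariate exponential distributions. \emph{Journal of the
American Statistical Association} 55, 698--707.

\bibitem[King and Rockafellar(1993)]{king1993}
King, A.J. and R.T. Rockafellar (1993). Asymptotic theory for solutions in
statistical estimation and stochastic programming. \emph{Mathematics of
Operations Research} 18, 148--162.

\bibitem[Lee et~al.(2026)]{lee2026}
Lee, J., A. Bhattacharya and S. Subba Rao (2026). Statistical inference for
boundary constrained parameters. arXiv:2610.33321.

\bibitem[Moran(1971)]{moran1971}
Moran, P.A.P. (1971). Maximum-likelihood estimation in non-standard conditions.
\emph{Proceedings of the Cambridge Philosophical Society} 70, 441--450.

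\bibitem[Newey and McFadden(1994)]{newey1994}
Newey, W.K. and D. McFadden (1994). Large sample estimation and hypothesis
testing. In \emph{Handbook of Econometrics}, Vol.~4, 2111--2245. Amsterdam:
Elsevier.

\bibitem[Self and Liang(1987)]{self1987}
Self, S.G. and K.-Y. Liang (1987). Asymptotic properties of maximum likelihood
estimators and likelihood ratio tests under nonstandard conditions.
\emph{Journal of the American Statistical Association} 82, 605--610.

\bibitem[Toparkus and Wei{\ss}bach(2023)]{tw2023}
Toparkus, A.-M. and R. Wei{\ss}bach (2023). Testing truncation dependence: The
Gumbel-Barnett copula. arXiv:2305.19675.

\bibitem[Wald(1949)]{wald1949}
Wald, A. (1949). Note on the consistency of the maximum likelihood estimate.
\emph{Annals of Mathematical Statistics} 20, 595--601.

\bibitem[Wei{\ss}bach and Wied(2022)]{ww2022}
Wei{\ss}bach, R. and D. Wied (2022). Truncating the exponential with a uniform
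distribution. \emph{Statistical Papers} 63, 1247--1270.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lemid} for $\vth_0>0$}\label{appid}

Write $\lambda:=\theta\vth$ and $\lambda_0:=\theta_0\vth_0$. All limits are for
$z\to\infty$ with $x\in(G,G+s)$ fixed.

(i) The case already proved, with $\fth$ and $\fth_0$ interchanged, excludes
$\vth=0$. For $\vth>0$, Equation \eqref{dens} gives
\[
f_{\fth}(x,t)\sim\frac{\lambda}{G}\,(1+\lambda x)\,e^{-\theta x}\,
z\,e^{-\lambda xz}.
\]
The ratio $f_{\fth}/f_{\fth_0}$ is a positive constant, so
$\lambda=\lambda_0$. Its limit is then $e^{(\theta_0-\theta)x}$, which must be
free of $x$. Hence $\theta=\theta_0$ and $\vth=\vth_0$.

(ii) Let $\mathbf v'\I\mathbf v=0$ and $w:=\vth_0v_1+\theta_0v_2$. As before,
\[
\frac{\mathbf v'\dot f_{\fth_0}}{f_{\fth_0}}
=\frac{v_1}{\theta_0}-v_1x-wxz
+\frac{wx(1+\vth_0z)+v_2[(1+\lambda_0x)z-1]}
{(1+\lambda_0x)(1+\vth_0z)-\vth_0}
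\]
is constant on $D$. The last fraction stays bounded, so $w=0$. The expression
then tends to $v_1/\theta_0-v_1x+v_2/\vth_0$, which must be free of $x$. Hence
$v_1=0$, and $w=0$ gives $v_2=0$. \qed

\section{The sign in Theorem~\ref{thmbound}}\label{appsign}

Given \eqref{cond}, $Y_1$ has mean zero. For
$W:=Y_2+\I_{12}\sigma^{(2)}Y_1$ we have $\Cov(Y_1,W)=2\I_{12}$, and so
\[
\E[Y_1\mid W\le0]=-2\,\I_{12}\sqrt{2/(\pi\Var W)}.
\]
The two signs therefore give the same distribution only if $\I_{12}=0$. This
fails, for instance, when $\theta_0$ and $s$ are fixed and $G$ is large.

To see this, let $(\tilde X,\tilde T)'$ have the density $\tilde f_{\fth_0}$
with $\vth_0=0$, and put $U:=1-\theta_0\tilde X$. The score computed in the
proof of Lemma~\ref{lemid}(ii) gives
\[
\I_{12}=\frac{\alpha_{\fth_0}}{\theta_0}
\big[\Cov\big(U,Uz(\tilde T)\big)-\Var U\big].
\]
The variables $\tilde T$ and $\tilde X-\tilde T$ are independent exponentials
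with rate $\theta_0$, truncated to $(0,G)$ and $(0,s)$. As $G\to\infty$, each
moment of $U$ thus stays bounded, and
$\Var U\ge\theta_0^2\Var\tilde T\to1$. Furthermore $\E z(\tilde T)^2\to0$,
because $z(t)\le2t/G$ for $t\le G/2$, while the range $t>G/2$ contributes
$O(Ge^{-\theta_0G/2})$. By the Cauchy-Schwarz inequality the covariance tends
to zero. Hence $\I_{12}<0$ for all large $G$. \qed

\end{document}
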